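# Beyond the super-optimal rate: exact removal of the noise in regression on functional valued processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a functional regressor observed in continuous time, a small ball condition of Castellana–Leadbetter type gives the kernel estimator a mean-square error of order $1/T$. We ask whether this rate limits the estimation of the shape of the regression function, or only of its level. If the noise is independent of the regressor and no rougher than Brownian motion, the same condition makes the shape observable without error: on any finite window, an arbitrary regression function is recovered along the path up to one additive constant. For rougher noise we find two sharp thresholds, one for exact recovery and one for improving on the parametric rate.

**Keywords:** Continuous time regression; Functional variables; Small ball probabilities; Occupation densities; Correlated errors.

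## 1 Introduction

Castellana and Leadbetter (1986) found that a density can be estimated with mean-square error $\mathcal O(1/T)$ from an irregular path observed on $[0,T]$. Bosq (1997) obtained this super-optimal rate for regression on $\mathbb R^k$, and Chesneau and Maillot (2013) extended it to regressors in a semi-metric space. The rate looks final, since it is already needed when the regression function $r$ is constant. But that argument says nothing about the contrasts $r(x)-r(x')$, which carry the whole nonparametric part of the problem. Is the super-optimal rate optimal for them?

Suppose that the function in the Castellana–Leadbetter condition has a singularity of order at most $t^{-\gamma}$ at zero, and that the noise is independent of the regressor and has mean-square regularity $\beta$. We prove that the following can be guaranteed, and that neither threshold can be lowered.

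| Regularity of the noise | Estimation of contrasts |
|---|---|
| $\beta\ge(1+\gamma)/4$ | no error along the path, for every $T>0$ |
| $\gamma-1/2\le\beta<(1+\gamma)/4$ | error $o_P(T^{-1/2})$ for stationary ergodic regressors |
| $\beta<\gamma-1/2$ | the order $T^{-1/2}$ cannot be improved in general |

The small ball hypothesis of Chesneau and Maillot, with nothing added, is the case $\gamma=1$, where both thresholds equal $1/2$. Their simulated model belongs to the first row. The reason is that the hypothesis forces the path to return constantly to points it has just visited, and across such a loop the increment of the response is pure noise.

In discrete time, prewhitening improves the variance constant of kernel estimators (Xiao *et al.* (2003)), and under random design long memory essentially affects only the level (Efromovich (1999), Yang (2001)). The closest results come from fixed-domain spatial statistics. Bolin and Wallin (2024) estimate a linear effect consistently when the covariate lies outside the Cameron–Martin space of the noise. Datta and Stein (2025) show that, for Gaussian processes on the line, a slope is estimable when the covariate is less than half a derivative smoother than the noise. This is the linear counterpart of our threshold $\gamma-1/2$. Huang (2026, Theorem 6) shows that two nonlinear effects of a rough covariate give singular laws when, for instance, their difference is analytic and non-constant. Here a single statistic works for every bounded Borel function, and the regressor may be non-Gaussian and infinite dimensional. The threshold $(1+\gamma)/4$ appears to be new.

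Our proofs build on the principle of Berman (1969) that a regular occupation density forces an irregular path (see also Geman and Horowitz (1980)). We apply it to all functions of the path at once.

Section 2 sets out the model. The estimator and the theorems are in Section 3, two examples in Section 4, and the proofs in Section 5.

## 2 Problem and assumptions

Let $\mathcal C$ be a compact subset of a semi-metric space $(\mathcal H,d)$, in which we identify points at distance zero. Write $\mathcal B(x,h)=\{y\in\mathcal C: d(x,y)\le h\}$. Let $(X_t)_{t\ge0}$ be a measurable $\mathcal C$-valued process such that the law $\mu$ of $X_t$ does not depend on $t$. For $t\in[0,T]$ we observe $X_t$ and
$$Y_t=r(X_t)+\varepsilon_t,$$
where $r$ is an unknown bounded Borel function. We use the following assumptions.

**(A1)** There are $L,\eta>0$ such that $|r(x)-r(y)|\le L\,d(x,y)^\eta$ on $\mathcal C$.

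**(A2)** There are $b_1,b_2,h_0>0$, a positive function $\phi$, an integrable function $g_0\ge0$ on $(0,\infty)$ and $\gamma\in(0,1]$ such that, for all $x\in\mathcal C$, $0<h\le h_0$ and $s>t\ge 0$,

(i) $b_1\phi(h)\le\mu(\mathcal B(x,h))\le b_2\phi(h)$;

(ii) $\big|\mathbb P(X_s,X_t\in\mathcal B(x,h))-\mu(\mathcal B(x,h))^2\big|\le g_0(s-t)\phi(h)^2$;

(iii) $G(\delta):=\int_0^\delta(1+g_0(t))\,dt=\mathcal O(\delta^{1-\gamma})$ as $\delta\to0$.

**(A3)** The process $\varepsilon$ is measurable, centred and independent of $X$. For some $\beta\in(0,1/2]$ and $c_f>0$,
$$\mathbb E(\varepsilon_s\varepsilon_t)=\frac1{2\pi}\int_{\mathbb R} e^{i\omega(t-s)}f(\omega)\,d\omega,\qquad 0\le f(\omega)\le c_f(1+\omega^2)^{-\beta-1/2}.$$

**Comments:** (A1) and (A2)(i)–(ii) are hypotheses (H1) and (H2) of Chesneau and Maillot (2013), for a regressor that stays in $\mathcal C$. Condition (iii) is automatic when $\gamma=1$. Assumption (A3) replaces their (H3) and (H4), which require neither independence nor a spectral bound. With $\beta=1/2$ it covers the unit increments of a Wiener process, and Ornstein–Uhlenbeck noise driven by any centred square integrable Lévy process. The noise may therefore be non-Gaussian and have jumps.

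## 3 Estimator and results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$, and add a subscript $\mu$ for those of $L^2(\mu)$. The mean of $u$ over $[0,T]$ is $\bar u$. The letter $C$ denotes constants that depend only on the quantities in the assumptions. Let $H$ be the Sobolev space on $\mathbb R$ with norm
$$\|u\|_H^2=\frac1{2\pi}\int(1+\omega^2)^{\beta+1/2}|\hat u(\omega)|^2d\omega .$$
Its elements are continuous.

Let $\mathcal M_T$ be the closed subspace of $L^2[0,T]$ formed by the functions $t\mapsto g(X_t)$ with $g$ Borel, and let $Q$ be the orthogonal projection onto $\mathcal M_T^\perp$. The operator $\mathrm{Id}-Q$ is the strong limit of regressograms over refining finite partitions of $\mathcal C$, so it is a measurable function of the path.

We treat the noise as a trend and fit it by a partial spline (see Wahba (1990)):
$$\hat\varepsilon_\lambda=\operatorname*{arg\,min}_{u\in H}\ \|Q(Y-u)\|^2+\lambda\|u\|_H^2 .$$
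By Lemma 5.3 below, $\hat\varepsilon_\lambda$ converges on $[0,T]$ to a statistic $\hat\varepsilon$ as $\lambda\to0$. We apply the kernel estimator of Chesneau and Maillot to the cleaned response:
$$\tilde Y_t=Y_t-\hat\varepsilon_t+\bar{\hat\varepsilon},\qquad 
\tilde r_T(x)=\frac{\int_0^T\tilde Y_t\,\mathbb 1_{\mathcal B(x,h_T)}(X_t)\,dt}{\int_0^T\mathbb 1_{\mathcal B(x,h_T)}(X_t)\,dt},\qquad 0<h_T\le h_0.$$
If the denominator vanishes, we say that the ball is missed and take the mean of $\tilde Y$ instead. The construction of $\tilde Y$ uses only $\beta$ and the data.

**Theorem 3.1** *Suppose that (A2) and (A3) hold with $\beta\ge(1+\gamma)/4$, which is always the case if $\beta=1/2$. Then, for every $T>0$, almost surely,*
$$\tilde Y_t=r(X_t)+\bar\varepsilon\qquad\text{for almost every }t\in[0,T].$$

**Corollary 3.2** *Suppose in addition that (A1) holds.*

*(i) For all $x,x'\in\mathcal C$ and every bandwidth, with probability at least $1-C/T$,*
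$$\big|\tilde r_T(x)-\tilde r_T(x')-(r(x)-r(x'))\big|\le2Lh_T^\eta .$$

*(ii) If $X$ is strongly mixing with coefficients $\alpha(t)=o(1/t)$ and $h_T^\eta=o(T^{-1/2})$, then*
$$\sup_{x\in\mathcal C}\mathbb E\big(\tilde r_T(x)-r(x)-\bar\varepsilon\big)^2=o(1/T).$$

The bandwidth may decrease as fast as we like, so contrasts converge in probability at any prescribed rate. The next theorem covers rougher noise.

**Theorem 3.3** *Suppose that (A1)–(A3) hold with $\beta\ge\gamma-1/2$, that $X$ is stationary and ergodic, and that $h_T^\eta=o(T^{-1/2})$. Then, for every $x\in\mathcal C$,*
$$\tilde r_T(x)-r(x)=\bar\varepsilon+o_P(T^{-1/2}).$$

To first order, the error is thus the same at every $x$. It is the error of the sample mean when $r$ is known to be constant.

**Theorem 3.4** *Let $\beta\in(0,1/2]$ and $\gamma\in(0,1]$, and let $\varepsilon$ be Gaussian with $f(\omega)=(1+\omega^2)^{-\beta-1/2}$. In each case below there is a stationary ergodic regressor, independent of $\varepsilon$ and satisfying (A2), with the stated property.*

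*(i) If $\beta<(1+\gamma)/4$: for every $T\ge1$, no statistic is almost surely equal to $t\mapsto r(X_t)$ up to an additive constant for all 1-Lipschitz $r$.*

*(ii) If $\beta<\gamma-1/2$: there are $x,x'\in\mathcal C$ and $c>0$ such that, for every $T\ge1$ and every estimator $\hat\theta$,*
$$\sup_{r\ \text{1-Lipschitz}}\mathbb P\big(|\hat\theta-(r(x)-r(x'))|\ge cT^{-1/2}\big)\ge c.$$

Theorem 3.1 has an explicit counterpart for sampled data. Suppose that we observe the process only at the times $i\Delta$, $0\le i\le nm$, where $T=n\delta$ and $\delta=m\Delta$. Block $j$ consists of the sampling times in $[(j-1)\delta,j\delta]$. Two blocks are adjacent if they contain respective times $a,b$ with $d(X_a,X_b)\le2h$. Consecutive blocks share a time, so they are adjacent.

Given sampling times $s,t$, choose from $X$ alone a shortest chain of adjacent blocks leading from $s$ to $t$, of length $N$ say. Choose times $s_k,t_k$ in its $k$th block, again from $X$ alone, with $s_1=s$, $t_N=t$ and $d(X_{t_k},X_{s_{k+1}})\le2h$. Set
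$$\hat\theta_{s,t}=\sum_{k=1}^N(Y_{t_k}-Y_{s_k}).$$
This is the increment of $Y$ after the approximate loops of $X$ have been erased.

**Theorem 3.5** *Suppose that (A1)–(A3) hold with $g_0$ non-increasing. Let $h\le h_0$ and $\Gamma=T\big(G(\delta)+\Delta/\phi(h)\big)$. Then*
$$\mathbb E\big(\hat\theta_{s,t}-(r(X_t)-r(X_s))\big)^2\le C\big(\Gamma h^{2\eta}\delta^{-2}+\Gamma^{1/2}\delta^{2\beta-1}\big).$$

For fixed $T$, take $h=\delta^{1/\eta}$ and $m\ge1/\phi(h)$. The bound then tends to zero with $\delta$ if $\beta=1/2$ or $\beta>(1+\gamma)/4$. We do not claim that this rate is optimal.

## 4 Examples

**An infinite dimensional regressor.** Equip $\{0,1\}^{\mathbb N}$ with $d(x,y)=1/\min\{k\ge 1:x_k\ne y_k\}$, and embed it isometrically in a Banach space. Let the coordinates of $X$ be independent fair bits, the $k$th being resampled at rate $2^{k/\gamma}$, where $0<\gamma<1$. Then (A2) holds with
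$$\phi(h)=2^{1-\lceil1/h\rceil},\qquad g_0(t)=\prod_{k\ge1}\big(1+\exp(-2^{k/\gamma}t)\big)-1 .$$
Indeed, $g_0$ is $\mathcal O(t^{-\gamma})$ at zero and exponentially small at infinity. The small ball probabilities decrease faster than any power of $h$.

**The simulated model of Chesneau and Maillot.** There $X_t$ is a fixed Borel function of a real Ornstein–Uhlenbeck process $\xi_t$, which we take stationary. We read the noise as $W'_t-W'_{t-1}$ with $W'$ a Wiener process, so (A3) holds with $\beta=1/2$.

The state space is not compact. However, the proof of Theorem 3.1 only needs occupation densities, relative to some probability measure, whose expected squared norm is $\mathcal O(|I|G(|I|))$ for short intervals $I$. For $|I|\le1$, the local time of $\xi$ at $y$ during $I$ has second moment at most $C|I|^{3/2}\varphi(y)$, where $\varphi$ is the Gaussian marginal density. The requirement therefore holds for $\xi$ relative to the Cauchy law, with $G(\delta)=\delta^{1/2}$. Every function of $X$ is a function of $\xi$, so the conclusion of Theorem 3.1 holds in this model.

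## 5 Proofs

### 5.1 Intermediary results

The first lemma turns (A2) into a statement on occupation densities.

**Lemma 5.1** *Under (A2), almost surely, for each bounded interval $I$ there is $\ell_I\in L^2(\mu)$ with $\int_I g(X_t)\,dt=\int g\,\ell_I\,d\mu$ for all Borel $g\ge0$. Set $p_T=\ell_{[0,T]}/T$. For $\mu$-almost every $y$,*
$$\mathbb E\,\ell_I(y)^2\le C|I|G(|I|),\qquad \mathbb E(p_T(y)-1)^2\le C/T .$$

For an interval $I$, put
$$[u]_I^2=\iint_{I^2}\frac{(u(s)-u(t))^2}{|s-t|^{2+2\beta}}\,ds\,dt\quad(\beta<1/2),\qquad [u]_I^2=\int_I u'(t)^2dt\quad(\beta=1/2).$$
We use two standard facts (for $\beta<1/2$, see Di Nezza *et al.* (2012), Proposition 3.4 and Theorem 8.2, and rescale). First, $\|u\|_H^2$ is equivalent to $\int_{\mathbb R} u^2+[u]_{\mathbb R}^2$. Second, if $I$ is bounded, $u\in L^2(I)$ and $[u]_I<\infty$, then $u$ has a continuous version, whose oscillation satisfies
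$$\operatorname{osc}(u,I)^2\le C|I|^{2\beta}[u]_I^2. \tag{1}$$

**Lemma 5.2** *Let $u\in H$, and split $[0,T]$ into intervals $I_j$ of length $\delta$. Then*
$$V_\delta(u):=\sum_j\operatorname{osc}(u,I_j)^2\le C\delta^{2\beta}\|u\|_H^2 .$$
*If $\beta<1/2$, then also $V_\delta(u)=o(\delta^{2\beta})$ as $\delta\to0$.*

The error of $\hat\varepsilon$ is governed by the Sobolev functions that factor through the path:
$$N_T=\{u\in H:\ u|_{[0,T]}\in\mathcal M_T\}.$$

**Lemma 5.3** *Under (A3), there is a statistic $\hat\varepsilon$ such that $\mathbb E(\|\hat\varepsilon_\lambda-\hat\varepsilon\|^2\mid X)\to0$ as $\lambda\to 0$. Set $e=\varepsilon-\hat\varepsilon$. For every $X$-measurable $w\in L^2[0,T]$,*
$$\mathbb E(\langle w,e\rangle^2\mid X)\le c_f\sup\{\langle w,u\rangle^2:\ u\in N_T,\ \|u\|_H\le1\}.$$

In the last two lemmas, $X$ is stationary and ergodic, (A2) holds, and $\gamma-1/2\le\beta<1/2$. We write $D(g,\tau)=\mathbb E(g(X_\tau)-g(X_0))^2$, and $u^M$ for $u$ truncated at $\pm M$.

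**Lemma 5.4** *If $g$ is a bounded Borel function and $\int_0^1D(g,\tau)\tau^{-2-2\beta}d\tau<\infty$, then $g$ is constant $\mu$-almost everywhere.*

**Lemma 5.5** *For each $M>0$, as $T\to\infty$,*
$$\zeta_T(M):=\sup\Big\{\tfrac1T\big\|u^M-\overline{u^M}\big\|^2:\ u\in N_T,\ \|u\|_H^2\le T\Big\}\longrightarrow0\quad\text{in probability.}$$

### 5.2 Proofs of the intermediary results

**Proof of Lemma 5.1** Integrating (A2)(ii) gives, for $B=\mathcal B(x,h)$,
$$\mathbb E\Big(\int_I\mathbb 1_B(X_t)dt\Big)^2\le C|I|G(|I|)\phi(h)^2,\qquad \operatorname{Var}\int_I\mathbb 1_B(X_t)dt\le C|I|\phi(h)^2. \tag{2}$$
Let $\mathcal A_h\psi(x)$ be the $\mu$-average of $\psi$ over $\mathcal B(x,h)$. Jensen's inequality and (A2)(i) give $\|\mathcal A_h\psi\|_\mu^2\le(b_2/b_1)\|\psi\|_\mu^2$. As $h\to0$, $\mathcal A_h\psi\to\psi$ uniformly for continuous $\psi$, hence in $L^2(\mu)$ for all $\psi\in L^2(\mu)$.

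Put
$$\ell^h(x)=\int_I\frac{\mathbb 1_{\mathcal B(x,h)}(X_t)}{\mu(\mathcal B(X_t,h))}\,dt .$$
By (2) and Fatou's lemma, $\liminf_k\|\ell^{1/k}\|_\mu$ has a finite second moment. For continuous $\psi$,
$$\langle\psi,\ell^h\rangle_\mu=\int_I\mathcal A_h\psi(X_t)\,dt\longrightarrow\int_I\psi(X_t)\,dt .$$
So the occupation measure of $I$ is a bounded functional on $L^2(\mu)$, and it has a density $\ell_I$ with $\mathbb E\|\ell_I\|_\mu^2<\infty$. Existence for the intervals $[0,n]$ gives it for all bounded intervals at once.

Finally, $\mathcal A_h\ell_I(x)=\mu(B)^{-1}\int_I\mathbb 1_B(X_t)dt$ has mean $|I|$ and converges to $\ell_I$ in $L^2(\mathbb P\otimes\mu)$. The bounds (2) pass to the limit. $\square$

**Proof of Lemma 5.2** By (1), $V_\delta(u)\le C\delta^{2\beta}\sum_j[u]_{I_j}^2\le C\delta^{2\beta}[u]^2_{\mathbb R}$. If $\beta<1/2$, the sum is at most the integral of a fixed integrable function over $\{|s-t|\le\delta\}$, so it tends to zero. $\square$

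**Proof of Lemma 5.3** By (A3) and Plancherel's theorem, every finite signed measure $\rho$ on $[0,T]$ satisfies
$$\mathbb E\Big(\int\varepsilon\,d\rho\Big)^2\le c_f\sup_{\|u\|_H\le1}\Big(\int u\,d\rho\Big)^2. \tag{3}$$
Let $J:H\to L^2[0,T]$ be the restriction map. It is Hilbert–Schmidt, because point evaluations are uniformly bounded on $H$. For $d\rho=w\,dt$, the right side of (3) equals $c_f\|J^*w\|_H^2$.

Put $K=J^*QJ$, whose kernel is $N_T$. Since $QY=Q\varepsilon$, we have $\hat\varepsilon_\lambda=(K+\lambda)^{-1}J^*Q\varepsilon$. Hence $\langle w,\varepsilon-\hat\varepsilon_\lambda\rangle=\langle w_\lambda,\varepsilon\rangle$, where
$$w_\lambda=w-QJ(K+\lambda)^{-1}J^*w,\qquad J^*w_\lambda=\Pi_\lambda J^*w,\qquad \Pi_\lambda=\lambda(K+\lambda)^{-1}.$$
By the spectral theorem, $\Pi_\lambda$ converges strongly to the projection $\Pi$ onto $N_T$. Thus $\Pi_\lambda J^*\to\Pi J^*$ in Hilbert–Schmidt norm. Applying (3) conditionally on $X$ and summing over an orthonormal basis gives
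$$\mathbb E(\|\hat\varepsilon_\lambda-\hat\varepsilon_{\lambda'}\|^2\mid X)\le c_f\|(\Pi_\lambda-\Pi_{\lambda'})J^*\|_{HS}^2 .$$
Choose $\lambda_n\to0$, measurably in $X$, with $\|(\Pi_{\lambda_n}-\Pi)J^*\|_{HS}\le2^{-n}$. Then $\hat\varepsilon_{\lambda_n}$ converges almost surely in $L^2[0,T]$. Its limit $\hat\varepsilon$ is a function of the data alone, and is also the limit in conditional mean square. Letting $\lambda\to0$ in (3) for $w_\lambda$ gives $\mathbb E(\langle w,e\rangle^2\mid X)\le c_f\|\Pi J^*w\|_H^2$, which is the claim. $\square$

**Proof of Lemma 5.4** For every $\delta>0$,
$$\mathbb E[g(X)]_{[0,\delta]}^2\le2\delta\int_0^\delta D(g,\tau)\tau^{-2-2\beta}d\tau<\infty .$$
So, almost surely, $g(X_t)$ agrees almost everywhere on $[0,\infty)$ with a continuous function $u$. By (1),
$$\mathbb E\operatorname{osc}(u,[0,\delta])=o(\delta^{\beta+1/2})\qquad(\delta\to0). \tag{4}$$
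Let $F$ be the support of the law of $g(X_0)$. Almost surely the range of $u$ lies in $F$, and by ergodicity it is dense in $F$. Hence $F$ is an interval.

Fix $y\in F$ and $a>0$, and put $A=\{|g-y|<a\}$, so that $\mu(A)>0$. The time $O=\int_A\ell_{[0,\delta]}\,d\mu$ has mean $\delta\mu(A)$, and Lemma 5.1 gives $\mathbb EO^2\le C\delta G(\delta)\mu(A)^2$. Therefore, for $\delta\le1$,
$$\mathbb P(O>0)\ge(\mathbb EO)^2/\mathbb EO^2\ge\delta^\gamma/C .$$
Letting $a\to0$ yields $\mathbb P(y\in u([0,\delta]))\ge\delta^\gamma/C$. Integrating over $y\in F$, we get $\mathbb E\operatorname{osc}(u,[0,\delta])\ge|F|\delta^\gamma/C$. Since $\gamma\le\beta+1/2$, (4) forces $|F|=0$. $\square$

**Proof of Lemma 5.5** The variable $\zeta_T(M)$ is measurable, since the supremum may be taken over the image under $\Pi$ of a countable dense subset of a ball of $H$. Put $m_t=\delta^{-1}\ell_{[t,t+\delta]}$ and
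$$R_{T,\delta}=\frac1T\int_0^{T-\delta}m_t\otimes m_t\,dt,\qquad D_T(g,\tau)=\frac1T\int_0^{T-\tau}(g(X_{t+\tau})-g(X_t))^2dt .$$
We use Lemma 5.1 and Birkhoff's theorem, which holds for integrable variables with values in a separable Banach space (Krengel (1985), Section 4.2). They show that any sequence $T\to\infty$ has a subsequence along which, almost surely:

(a) $p_T\to1$ in $L^2(\mu)$;

(b) for every rational $\delta\in(0,1)$, $R_{T,\delta}\to R_\delta:=\mathbb E(m_0\otimes m_0)$ in Hilbert–Schmidt norm;

(c) for almost every $\tau\in(0,1)$, $D_T(\psi,\tau)\to D(\psi,\tau)$ for all $\psi$ in a countable dense set of continuous functions.

Fix such an outcome, and take any $u_T\in N_T$ with $\|u_T\|_H^2\le T$. Write $u_T^M=g_T(X)$ almost everywhere on $[0,T]$, with $|g_T|\le M$. By weak compactness, it suffices to show that $T^{-1}\|u_T^M-\overline{u_T^M}\|^2\to0$ along any further subsequence on which $g_T$ has a weak limit $g$ in $L^2(\mu)$.

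*The convergence is strong.* Plancherel's theorem gives $\int_{\mathbb R}(u(t+\tau)-u(t))^2dt\le2\tau\|u\|_H^2$, and truncation reduces increments. Since $\langle g_T,m_t\rangle_\mu$ is the mean of $u_T^M$ over $[t,t+\delta]$, we obtain
$$\Big(\int g_T^2p_T\,d\mu\Big)^{1/2}\le\langle g_T,R_{T,\delta}g_T\rangle_\mu^{1/2}+\sqrt{2\delta}+MT^{-1/2}.$$
The operator $R_\delta$ is compact, and $\langle g,R_\delta g\rangle_\mu\le\|g\|_\mu^2$ by Jensen's inequality. So (a) and (b) give $\limsup\|g_T\|_\mu\le\|g\|_\mu+\sqrt{2\delta}$. Letting $\delta\to0$ shows that $g_T\to g$ in $L^2(\mu)$.

*The limit is constant.* The functional $D_T(\cdot,\tau)^{1/2}$ is a seminorm bounded by twice the norm of $L^2(p_T\,d\mu)$. Likewise, $D(\cdot,\tau)^{1/2}$ is a seminorm bounded by $2\|\cdot\|_\mu$. Hence (a) and (c) give, for almost every $\tau$ and every $\psi$ in the dense set,
$$\liminf D_T(g_T,\tau)^{1/2}\ge D(g,\tau)^{1/2}-4\|g-\psi\|_\mu .$$
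Let $\psi\to g$ and apply Fatou's lemma:
$$\int_0^1D(g,\tau)\tau^{-2-2\beta}d\tau\le\liminf T^{-1}[u_T]_{\mathbb R}^2\le C .$$
By Lemma 5.4, $g$ equals a constant $c$. Thus $T^{-1}\|u_T^M-\overline{u_T^M}\|^2\le\int(g_T-c)^2p_T\,d\mu\to0$. $\square$

### 5.3 Proofs of the main results

By construction,
$$\tilde Y_t=r(X_t)+\bar\varepsilon+(e_t-\bar e). \tag{5}$$

**Proof of Theorem 3.1** We show that, almost surely, every $u\in N_T$ is constant on $[0,T]$. Lemma 5.3, applied to an orthonormal basis of the functions with mean zero, then gives $e=\bar e$, and (5) concludes the proof.

Split $[0,T]$ into $n$ closed intervals $I_j$ of length $\delta=T/n$, and set $E_n=\sum_j\|\ell_{I_j}\|_\mu^2$. Lemma 5.1 gives $\mathbb EE_n\le CTG(\delta)$. By Fatou's lemma, almost surely $E_n=\mathcal O(G(\delta))$ along some sequence $n\to\infty$. Fix such an outcome.

Let $u\in N_T$, with $u=g(X)$ almost everywhere on $[0,T]$. The intervals $u(I_j)$ cover $u([0,T])$. Choose a minimal subcover, indexed by $\mathcal J$. No point belongs to three of its intervals, so the sets $A_j=g^{-1}(u(I_j))$ satisfy $\sum_{j\in\mathcal J}\mu(A_j)\le2$. Also, $X_t\in A_j$ for almost every $t\in I_j$. Therefore
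$$|\mathcal J|\,\delta=\sum_{j\in\mathcal J}\int_{A_j}\ell_{I_j}\,d\mu\le\sum_{j\in\mathcal J}\mu(A_j)^{1/2}\|\ell_{I_j}\|_\mu\le(2E_n)^{1/2}.$$
Along the chosen sequence, it follows that
$$\operatorname{osc}(u,[0,T])^2\le\Big(\sum_{j\in\mathcal J}\operatorname{osc}(u,I_j)\Big)^2\le|\mathcal J|\,V_\delta(u)=\mathcal O\big(G(\delta)^{1/2}\delta^{-1}V_\delta(u)\big).$$
By Lemma 5.2, the right side is $\mathcal O(G(\delta)^{1/2})$ if $\beta=1/2$, and $o(\delta^{2\beta-(1+\gamma)/2})$ if $\beta<1/2$. In both cases it tends to zero. $\square$

**Proof of Corollary 3.2** By Theorem 3.1, $\tilde r_T(x)-r(x)-\bar\varepsilon$ is bounded by $Lh_T^\eta$ unless the ball is missed, and by $2\sup|r|$ in any case. By (2) and Chebyshev's inequality, a ball is missed during an interval $I$ with probability at most $C/|I|$. This proves (i).

Considering $[0,T/3]$ and $[2T/3,T]$, we see that the ball is missed during $[0,T]$ with probability at most $C/T^2+\alpha(T/3)=o(1/T)$. This proves (ii). $\square$

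**Proof of Theorem 3.3** The case $\beta=1/2$ follows from the preceding proof, so let $\beta<1/2$ and $T\ge1$. Put $B=\mathcal B(x,h_T)$. We work on the event $\Omega_T=\{\int_Bp_T\,d\mu\ge\mu(B)/2\}$, whose probability tends to one by (2). Let
$$w_t=\mathbb 1_B(X_t)\Big/\int_0^T\mathbb 1_B(X_s)\,ds .$$
By (5),
$$|\tilde r_T(x)-r(x)-\bar\varepsilon|\le Lh_T^\eta+|\langle w-T^{-1},e\rangle| .$$
In view of Lemma 5.3, it suffices to prove that
$$\Theta_T=\sup\{|\langle w-T^{-1},u\rangle|:\ u\in N_T,\ \|u\|_H^2\le T\}$$
tends to zero in probability. Take such a $u$, and write $u=g(X)$ almost everywhere on $[0,T]$. Split $[0,T]$ into $\lceil T\rceil$ equal intervals $I_j$. We use the elementary bound
$$\sup_Iv^2\le\frac2{|I|}\int_Iv^2+2\operatorname{osc}(v,I)^2. \tag{6}$$

*Upper bound for $u-u^M$.* First, $T^{-1}\int_0^T|u-u^M|\le\|u\|^2/(TM)\le1/M$. Next, (6) and Lemma 5.2 give $\sum_j\sup_{I_j}u^2\le C_1^2T$ for a constant $C_1$. We have $|g|\le\sup_{I_j}|u|$ $\mu$-almost everywhere on $\{\ell_{I_j}>0\}$, so the Cauchy–Schwarz inequality yields
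$$|g|\,p_T\le C_1\Xi,\qquad\text{where }\ \Xi=\Big(\frac1T\sum_j\ell_{I_j}^2\Big)^{1/2}.$$
Up to a null set, $\{|g|>M\}$ is thus contained in $A=\{p_T<1/2\}\cup\{\Xi>M/(2C_1)\}$. Consequently
$$\langle w,|u-u^M|\rangle\le\frac{2C_1}{\mu(B)}\int_B\Xi\,\mathbb 1_A\,d\mu=:U_{T,M}.$$
This bound does not depend on $u$. By Lemma 5.1, $\mathbb E\,\Xi(y)^2\le C$ and $\mathbb P(y\in A)\le C(T^{-1}+M^{-2})$ for almost every $y$. Hence $\mathbb EU_{T,M}\le C(T^{-1/2}+M^{-1})$.

*Upper bound for $u^M$.* Put $v=u^M-\overline{u^M}$, so that $\langle w-T^{-1},u^M\rangle=\langle w,v\rangle$. Cut each $I_j$ into $k$ equal parts. Then (6) and Lemma 5.2 give
$$\sum_j\sup_{I_j}v^2\le T\big(4k\,\zeta_T(M)+Ck^{-2\beta}\big).$$
By (2), the variable $U'_T=T\sum_j(\int_{I_j}w)^2$ satisfies $\mathbb E(U'_T\mathbb 1_{\Omega_T})\le C$.

*Final bound.* On $\Omega_T$, the Cauchy–Schwarz inequality now gives
$$\Theta_T\le M^{-1}+U_{T,M}+\big(U'_T\,(4k\,\zeta_T(M)+Ck^{-2\beta})\big)^{1/2}.$$
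Let $T\to\infty$ using Lemma 5.5, and then let $k,M\to\infty$. $\square$

**Proof of Theorem 3.4** In both cases $\beta<1/2$. The Cameron–Martin space of $\varepsilon$ on $\mathbb R$ is $H$. For $u\in H$, the laws of $\varepsilon$ and $\varepsilon+u$ are therefore equivalent, with Kullback divergence $\|u\|_H^2/2$. Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[0,T]$ and zero outside $[-1,T+1]$.

*An auxiliary process.* Let $W$ be a fractional Brownian motion on $\mathbb R$ with index $\kappa\in(0,1)$, and let $U$ be uniform on $[0,1]$ and independent of $W$. The fractional part $Z^\kappa_t$ of $U+W_t$ is stationary with uniform marginal. The density of $(Z_0^\kappa,Z_t^\kappa)$ at $(y,z)$ is
$$\sum_{k\in\mathbb Z}e^{-2\pi^2k^2t^{2\kappa}}e^{2\pi ik(z-y)},$$
which differs from 1 by at most $Ct^{-\kappa}e^{-t^{2\kappa}}$. So $Z^\kappa$ satisfies (A2) for every $\gamma\ge\kappa$.

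This process is mixing. It suffices to check this on two characters $\exp(2\pi i\sum_j n_jZ^\kappa_{t_j})$, one of them shifted by $t\to\infty$. Let $n,n'$ be the sums of their integer coefficients. If $n+n'\ne0$, their product has mean zero. If $n=-n'\neq0$, its mean tends to zero because $\operatorname{Var}W_t\to\infty$. In both cases one of the characters has mean zero. If $n=n'=0$, the mean factorises in the limit, since distant increments of $W$ decorrelate.

*Proof of (ii).* Take $\beta+1/2<\kappa<\gamma$ and $X=Z^\kappa$. We compare $r_0=0$ with $r_1(y)=\sin(2\pi y)/(2\pi\sqrt T)$. The function $u(t)=\chi(t)r_1(X_t)$ satisfies $\int u^2\le C$ and
$$\mathbb E\int_{\mathbb R}(u(t+\tau)-u(t))^2dt\le C\min(\tau^{2\kappa},1).$$
Since $2\kappa>1+2\beta$, we get $\mathbb E\|u\|_H^2\le C$. The Kullback divergence between the two laws of the data is thus at most $C$, uniformly in $T$. Every test between them then has an error probability of at least $e^{-C}/4$ under one of the two laws (Tsybakov (2009), Theorem 2.2). The two values of $r(1/4)-r(3/4)$ differ by $1/(\pi\sqrt T)$, which proves (ii).

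*Proof of (i): construction.* Decreasing $\gamma$ slightly, we may assume that $\gamma<1$. Put $p=(1+\gamma)/2$ and choose $\nu\in(2\beta,p)$. Take the symmetric Cantor set of dimension $\nu$ in $[0,1]$. Let $\Phi$ be its Cantor function, which is $\nu$-Hölder, and let $O_i$ be its open gaps, with lengths $\tau_i$. Since $p>\nu$, $\Lambda:=1+\sum_i\tau_i^p$ is finite. Define
$$a(s)=\Phi(s)+\sum_{O_i\subset[0,s]}\tau_i^p .$$
This function has a constant value $a_i$ on $O_i$. The intervals $K_i=[a_i,a_i+\tau_i^p]\subset[0,\Lambda]$ are disjoint and ordered like the gaps. With independent copies $Z^{n,i}$ of $Z^\gamma$, set
$$\Sigma_{n+s}=a(s)+\sum_i\tau_i^p\,\mathbb 1_{O_i}(s)\,Z^{n,i}_{s/\tau_i},\qquad n\in\mathbb Z,\ s\in[0,1).$$
Then $S_t=\Sigma_{t+U'}$, with $U'$ an independent uniform variable on $[0,1]$, is stationary. The function
$$r_1(y)=\pi^{-1}\sin\Big(\pi\,\Big|[0,y]\setminus\bigcup_iK_i\Big|\Big)$$
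is 1-Lipschitz, and $r_1(\Sigma_{n+s})=\pi^{-1}\sin(\pi\Phi(s))$.

Hence $v(t)=r_1(S_t)$ is non-constant, 1-periodic, $\nu$-Hölder and of bounded variation over a period. It follows that $\int_0^1(v(t+\tau)-v(t))^2dt\le C\tau^{1+\nu}$ for $\tau\le1$. As $\nu>2\beta$, we have $\chi v\in H$.

*Proof of (i): small balls.* Let $B$ be a closed interval of length $2h$. Put $q(s)=\mathbb P(\Sigma_s\in B)$ on $[0,1)$ and $q=0$ elsewhere. On $O_i$ we have $q=|B\cap K_i|\tau_i^{-p}$, so $\mathbb P(S_0\in B)\le2h$. We claim that
$$\mathbb P(S_0,S_t\in B)=\int_0^1\mathbb P(\Sigma_s,\Sigma_{s+t}\in B)\,ds\le Ch^2\operatorname{dist}(t,\mathbb Z)^{-\gamma}. \tag{7}$$
Since $2p=1+\gamma$, the values of $s$ for which $s$ and $s+t$ lie in the same gap contribute at most
$$C\sum_i\tau_i(t/\tau_i)^{-\gamma}|B\cap K_i|^2\tau_i^{-2p}\le Ch^2t^{-\gamma}.$$
For almost all other $s$ the two variables are independent. These contribute at most $\sum_{n\in\mathbb Z}\int q(s)q(s+t-n)\,ds$, a sum with at most two non-zero terms. It remains to show that
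$$\int q(s)q(s+t)\,ds\le Ch^2|t|^{-\gamma}. \tag{8}$$

Among the gaps for which $K_i$ meets $B$, call $O_i$ large if $\tau_i^p>2h$, and small otherwise. At most two are large. The intervals $K_i$ of the small gaps lie in an interval of length $6h$, so the small gaps have total length at most $\sigma=(6h)^{1/p}$. Any gap between two of the gaps considered is small, and the Cantor set is null. Thus the small gaps fit in one interval of length $\sigma$, and almost everywhere
$$q\le6h\sum_V|V|^{-p}\,\mathbb 1_V ,$$
where $V$ runs over at most three intervals, of length at least $\sigma/9$ and at mutual distance at most $\sigma$. For two of them, possibly equal, with $|V|\le|V'|$,
$$|V|^{-p}|V'|^{-p}\,|V\cap(V'\pm t)|\le|V'|^{-\gamma}\,\mathbb 1_{\{|t|\le11|V'|\}}\le C|t|^{-\gamma}.$$
This proves (8), and hence (7).

*Proof of (i): conclusion.* Let $S'$ be the process $S$ or the process $\Lambda Z^\gamma$, each with probability $1/2$. Its marginal density is bounded above and below on $[0,\Lambda]$, and it satisfies the bound in (7). Let $X$ follow independent copies of $S'$ between the points of a Poisson process of rate one. Then $X$ is stationary and mixing, and (A2) holds with
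$$\phi(h)=h,\qquad g_0(t)=Ce^{-t}\operatorname{dist}(t,\mathbb Z)^{-\gamma}\quad(t\notin\mathbb Z).$$
At integer lags we put $g_0=+\infty$; only the integral of $g_0$ enters Theorems 3.1 and 3.3.

With probability $e^{-T}/2$, $X$ follows a single copy of $S$ throughout $[0,T]$. On this event, and conditionally on all the variables defining $X$, the laws of $Y$ under $r=0$ and $r=r_1$ are equivalent, because $\chi v\in H$. A statistic that is almost surely constant in $t$ under $r=0$ is therefore also constant on this event under $r=r_1$. But $r_1(X_t)$ is not constant there. $\square$

**Proof of Theorem 3.5** The error equals
$$\sum_{k<N}\big(r(X_{t_k})-r(X_{s_{k+1}})\big)+\sum_{k\le N}(\varepsilon_{t_k}-\varepsilon_{s_k}).$$
The first sum is at most $NL(2h)^\eta$ in absolute value. The blocks of a shortest chain are distinct. By (3) and Lemma 5.2, the second sum therefore has conditional second moment at most $CN\delta^{2\beta}$. It remains to prove that $\mathbb EN^2\le C\Gamma/\delta^2$.

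Let $F_j(x)$ be the average of $\mathbb 1_{\mathcal B(x,h)}(X_a)/\phi(h)$ over the times $a$ of block $j$. By (A2) and the monotonicity of $g_0$,
$$\int F_j\,d\mu\ge b_1,\qquad \mathbb E\|F_j\|_\mu^2\le\frac Cm\Big(\frac1{\phi(h)}+\sum_{i=1}^m(1+g_0(i\Delta))\Big)\le\frac{C\Gamma}{T\delta}.$$
The blocks in odd positions of a shortest chain are pairwise non-adjacent, so their functions $F_j$ have disjoint supports. The Cauchy–Schwarz inequality, applied to the sum of these functions, gives
$$(b_1N/2)^2\le\sum_{j=1}^n\|F_j\|_\mu^2 .$$
Taking expectations, with $n=T/\delta$, completes the proof. $\square$
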